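# Periodic Roesser realizations of N-D convolutional layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional layer is shift-invariant, but its state space representation need not be. We ask whether Roesser models with site-dependent matrices can represent the same layer with fewer states. Consider a generic kernel of width $k$ in each of $d$ directions, with $c$ input and $c$ output channels. For $d=2$, nothing is gained. For fixed $d\ge3$, constant matrices require $\Theta(ck^{d/2})$ states, whereas periodic matrices require only $\Theta(ck)$, without approximation or output delay. Up to factors depending on $d$, we also determine the minimal site-dependent order for generic kernels of all shapes and channel sizes, and for every causal scalar rational transfer function. For an arbitrary kernel, a rank lower bound is attained after an arbitrarily small perturbation of the kernel, up to a further factor logarithmic in the channel sizes.

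## 1. Introduction and main results

The question and the two main theorems come first. Earlier work, proofs and extensions follow in the later sections.

Let $d\ge2$. Omitting the bias, which needs no states, a $d$-D convolutional layer is the map

$$y[\boldsymbol i]=\sum_{0\le\boldsymbol t\le\boldsymbol r}K[\boldsymbol t]\,u[\boldsymbol i-\boldsymbol t],\qquad \boldsymbol i\in\mathbb N_0^d, \tag{1}$$

with $K[\boldsymbol t]\in\mathbb R^{c_{\rm out}\times c_{\rm in}}$ and $u=0$ outside $\mathbb N_0^d$. For $d=2$, Pauli, Gramlich and Allgöwer (2024) give a Roesser realization with $c_{\rm out}r_1+c_{\rm in}r_2$ states. They prove that it is minimal if $c_{\rm in}=c_{\rm out}$ and $K[\boldsymbol r]$ is invertible. Their $d$-D realization has on the order of $ck^{d-1}$ states for $c$ channels and kernel width $k$.

For strided layers, they process the input in blocks, because such layers are invariant only under a coarser lattice of shifts. This suggests a question about ordinary layers: *can states be saved by giving up shift invariance in the realization, although the layer itself is shift-invariant?* We therefore consider models

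$$\begin{bmatrix}x_1[\boldsymbol i+e_1]\\ \vdots\\ x_d[\boldsymbol i+e_d]\\ y[\boldsymbol i]\end{bmatrix}=M[\boldsymbol i]\begin{bmatrix}x_1[\boldsymbol i]\\ \vdots\\ x_d[\boldsymbol i]\\ u[\boldsymbol i]\end{bmatrix}, \tag{2}$$

where $x_j[\boldsymbol i]\in\mathbb R^{n_j}$, and $x_j[\boldsymbol i]=0$ if $i_j=0$. The *order* is $n=n_1+\dots+n_d$. The model is *periodic* if $M[\boldsymbol i+\pi_je_j]=M[\boldsymbol i]$ for some periods $\pi_1,\dots,\pi_d$. It then has $P=\pi_1\cdots\pi_d$ *phases*. The usual Roesser model is the case $P=1$.

**Theorem 1.** *Let $c=\max\{c_{\rm in},c_{\rm out}\}$, $r=\max_jr_j\ge1$ and $\gamma_d=6^{d-1}d!$. Every layer (1) has*

*(a) a periodic realization with $n\le\gamma_d\,c\,r$ and all periods at most $r$;*

*(b) a periodic realization with $n\le2(d+1)^4c\,r^2$.*

**Theorem 2.** *Let $c_{\rm in}=c_{\rm out}=c$ and $r_1=\dots=r_d=r=k-1\ge1$.*

*(a) If $K[\boldsymbol r]$ is invertible, every realization (2), periodic or not, has $n_j\ge cr$ for all $j$.*

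*(b) For almost every kernel, every realization with $P$ phases has $n\ge c\big(\sqrt{k^d/P}-1\big)$.*

In the setting of Theorem 2(a), the 2-D realization of Pauli et al. thus remains minimal in the larger class (2). For each fixed $d\ge3$ and generic kernels, periodic models beat every constant model by a factor of order $k^{d/2-1}$, and Theorem 1(a) is optimal up to its constant. For $2\times\dots\times2$ kernels, Theorem 1(b) makes the gap exponential in $d$. Both theorems are proved in Section 4.

## 2. Related work and background

The model of Roesser (1975) makes convolutional networks accessible to analysis and design by linear matrix inequalities (LMIs) (Gramlich et al., 2023; Pauli, Wang et al., 2024). Minimal realization with constant matrices has been studied at least since Kung et al. (1977); see Doan et al. (2015) for first-degree 2-D and 3-D systems.

The closest result on growth rates is due to Boralevi et al. (2017). They show that uniform determinantal representations of degree-$k$ polynomials in $d$ variables have minimal size $\Theta(k^{d/2})$. The exponent $d/2$ for constant matrices, and the splitting of exponents between input and output used in Section 5.1, are the Roesser counterparts of their result. Our contribution is that periodic matrices lower the exponent to one.

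In 1-D, Hankel ranks determine the minimal order of time-varying systems as well (Dewilde and van der Veen, 1998), so time variation does not help to realize a time-invariant map. Periodic 2-D Roesser models have been used for systems that are themselves periodic (Aleixo et al., 2018). Chandrasekaran et al. (2019) study site-dependent representations on graphs and their relation to ranks of cuts. We know of no earlier result showing that periodicity lowers the growth rate of the Roesser order of a shift-invariant map.

Our constructions use known ideas from fast arithmetic:

- Lemma 1 combines block convolution (Stockham, 1966) with evaluation and interpolation (Toom, 1963).
- Dyadic splitting to avoid latency appears in Fischer and Stockmeyer (1974), Gardner (1995) and van der Hoeven (2002).
- Theorem 1(b) uses a deformation in the spirit of Bini (1980) and Schost (2005), together with a standard covering by shifted grids.

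Those works count arithmetic operations. Here the cost is the number of values passed between neighboring sites, and each step must be causal in all $d$ directions.

Section 3 fixes the problem and some elementary rules, and Section 4 proves the main theorems. Section 5 treats bounded periods, unequal channel sizes, recursive filters and individual kernels. Section 6 concludes.

**Notation:** Signals are extended by zero to negative indices. The unit delay in direction $j$ is $S_j$, or $S$ in 1-D. The transfer matrix is $G(z)=\sum_{\boldsymbol t}K[\boldsymbol t]z^{\boldsymbol t}$, so $z_j$ stands for a delay. "Generic" and "almost every" refer to Lebesgue measure. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $d$.

## 3. Problem statement

A model (2) *realizes* (1) if the two outputs agree at every site for every input. We seek the least order of a realization. We use the following facts.

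**(F1) Connections.** State dimensions add under series and parallel connection. Memoryless maps, even site-dependent ones, need no states. A connection of periodic models is periodic, with the least common multiples of their periods.

**(F2) Line operators.** A map $y[\boldsymbol i]=\sum_{t=0}^hF_t[\boldsymbol i]u[\boldsymbol i-te_j]$, said to have *memory* $h$, can be realized with $h\min\{c_{\rm in},c_{\rm out}\}$ states. One stores either the last $h$ inputs or the partial sums of the next $h$ outputs. The realization has the periods of the $F_t$.

**(F3) Cuts.** The outputs in a box are determined by the inputs in it and the states entering it. The outputs outside are determined by the inputs outside and the states leaving the box. Both statements follow by induction on $i_1+\dots+i_d$. For a cube of side $s$, the entering states and the leaving states each have $ns^{d-1}$ entries.

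**(F4) The 2-D realization** (Pauli, Gramlich and Allgöwer, 2024, Theorem 1). For $d=2$, every layer (1) has a constant realization with $n_1=c_{\rm out}r_1$ and $n_2=c_{\rm in}r_2$.

## 4. Proofs of Theorem 1 and Theorem 2

We first turn a whole range of 1-D delays into memoryless maps, using one pair of causal transformations. For an integer $b\ge1$, let $I_b=\{2b-2,\dots,4b-3\}$.

**Lemma 1.** *There are $b$-periodic line operators $W_b$, from one channel to three with memory $2b-2$, and $V_b$, from three channels to one with memory $4b-3$, such that*

$$S^t=V_b\,\Lambda_{b,t}\,W_b\qquad\text{for all }t\in I_b, \tag{3}$$

*where each $\Lambda_{b,t}$ is memoryless, diagonal and $b$-periodic.*

*Proof.* Fix $3b$ distinct nonzero reals $\xi_{a,\nu}$, with $0\le a<b$ and $\nu=1,2,3$. For $q\in\mathbb Z$, put

$$U_q(\xi)=\sum_{f=0}^{b-1}u[qb+f]\,\xi^f.$$

Every site has a unique form $i=qb+b-1+a$. Define $(W_bu)_\nu[i]=U_q(\xi_{a,\nu})$. The lags involved are $b-1+a-f\in[0,2b-2]$. Let $\Lambda_{b,t}$ multiply channel $\nu$ at this site by $\xi_{a,\nu}^{\,t-2b+2}$.

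Given a three-channel signal $v$, let $Y_q$ be the polynomial of degree less than $3b$ with $Y_q(\xi_{a,\nu})=v_\nu[qb+b-1+a]$. For $0\le f\le3b-2$, the operator $V_b$ adds the coefficient of $\xi^f$ in $Y_q$ to the output at site $qb+2b-2+f$. The lags involved are $b-1+f-a\in[0,4b-3]$.

If $v=\Lambda_{b,t}W_bu$, then $Y_q=\xi^{t-2b+2}U_q$, since this polynomial has degree at most $3b-2$. Hence $u[qb+f]$ is delivered to site $qb+f+t$. ∎

**Proof of Theorem 1(a).** Pad the kernel with zeros so that it is $c\times c$. Set $a_2=8$ and $a_d=12d+6d\,a_{d-1}$. We prove the following claim by induction on $d$.

*For each $L\ge0$ there are state dimensions, depending only on $(d,L,c)$ and with sum at most $a_dc2^L$, with which every kernel supported in $[0,2^{L+2}-3]^d$ has a realization of period $2^L$ in each direction.*

For $d=2$ this follows from (F4). Let $d\ge3$. The intervals $I_{2^\ell}$, $0\le\ell\le L$, partition $\{0,\dots,2^{L+2}-3\}$. Say that a lag in $I_{2^\ell}$ has *level* $\ell$. Assign to each $\boldsymbol t$ the largest level $\ell$ among its coordinates, and the first direction $j$ in which that level occurs. This splits the kernel as $K=\sum_{\ell,j}K_{\ell,j}$.

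Fix $(\ell,j)$ and put $b=2^\ell$. Apply (3) along direction $j$, separately to each channel. The operators in (3) commute with the delays in the other directions and with constant mixing of the $c$ channels. Convolution with $K_{\ell,j}$ therefore equals

$$V_b\Big(\sum_{\boldsymbol t}K_{\ell,j}[\boldsymbol t]\otimes\Lambda_{b,t_j}\prod_{l\ne j}S_l^{t_l}\Big)W_b. \tag{4}$$

By (F2), the two outer factors together need at most $6bc$ states.

On each hyperplane $i_j=\text{const}$, the middle factor consists of three separate $(d-1)$-D convolutions with the $c\times c$ kernels

$$\sum_{t_j}K_{\ell,j}[\boldsymbol t]\,\xi_{a,\nu}^{\,t_j-2b+2},\qquad \nu=1,2,3.$$

These depend only on $i_j\bmod b$. Because $\ell$ was the largest level, they are supported in $[0,2^{\ell+2}-3]^{d-1}$. The induction hypothesis realizes them with the same state dimensions on all hyperplanes. Together these realizations form a model (2) with $n_j=0$, period $b$ in every direction, and at most $3a_{d-1}cb$ states.

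Connecting all pieces in parallel gives at most

$$d\sum_{\ell=0}^L(6+3a_{d-1})\,c\,2^\ell\le a_d\,c\,2^L$$

states, which proves the claim.

We have $a_2\le\gamma_2-3$, and inductively $a_d\le12d+6d(\gamma_{d-1}-3)\le\gamma_d-3$. Finally, $L=\lfloor\log_2r\rfloor$ satisfies $2^L\le r\le2^{L+2}-3$. ∎

The order of the transformations matters. Transforming the direction of largest level first makes every sum geometric, whereas treating each dyadic box separately would lose powers of $\log r$.

**Proof of Theorem 1(b).** Let $s=(d+1)r$, let $J$ be the $s\times s$ lower shift matrix, and let $\Delta=\operatorname{diag}(0,\dots,s-1)$. Put

$$F(\varepsilon)=\sum_{\boldsymbol t}K[\boldsymbol t]\otimes(J+\varepsilon\Delta)^{t_1}\otimes\dots\otimes(J+\varepsilon\Delta)^{t_d}.$$

Then $F(0)$ is the convolution with inputs and outputs restricted to a cube of side $s$.

For $\varepsilon\ne0$, the lower triangular matrix $J+\varepsilon\Delta$ has distinct eigenvalues. Hence it equals $X(\varepsilon\Delta)X^{-1}$ with $X$ lower triangular. Thus $F(\varepsilon)$ consists of $X^{-1}$ along each direction, a memoryless map, and $X$ along each direction. By (F2), applying $F(\varepsilon)$ on every cube of a regular tiling needs at most $2dc(s-1)$ states.

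Since $F$ has degree at most $dr$, Lagrange interpolation writes $F(0)$ as a linear combination of $F(1),\dots,F(dr+1)$. Applying $F(0)$ on every cube therefore needs at most $2dc(s-1)(dr+1)$ states.

Do this for the $d+1$ tilings of $\mathbb Z^d$ with corners in $gr(1,\dots,1)+s\mathbb Z^d$, where $g=0,\dots,d$. By causality, all intermediate signals vanish outside $\mathbb N_0^d$. Tiling $g$ gives the correct output at $\boldsymbol i$ if

$$(i_j-gr)\bmod s\ge r\quad\text{for all }j.$$

Each $j$ violates this for exactly one $g$, so at least one tiling is correct. A periodic memoryless map selects the first such tiling. The total order is at most $2d(d+1)c(s-1)(dr+1)\le2(d+1)^4cr^2$. ∎

For the lower bound, we show that the classical Hankel bound survives site dependence.

**Lemma 2.** *Let a model (2) realize the convolution whose transfer matrix is the $c\times c$ power series $G=\sum_aG_a(z')z_1^a$, where $z'=(z_2,\dots,z_d)$. If $H=(G_{a+a'+1})_{0\le a,a'<h}$ has nonzero determinant, then $n_1\ge ch$.*

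*Proof.* Let $R=\mathbb R[z']/(z_2^s,\dots,z_d^s)$. Take inputs supported in $[0,h)\times[0,s)^{d-1}$ and observe the outputs in $[h,2h)\times[0,s)^{d-1}$. After reversing the first input index, this map is multiplication by $H$ on $R^{ch}$. By (F3) and the zero boundary conditions, its rank is at most $n_1s^{d-1}$.

Let $z^\alpha$ be the lexicographically smallest monomial of $\det H$, and let $s>\max_l\alpha_l$. The products $z^\beta\det H$ with $0\le\beta_l<s-\alpha_l$ have distinct smallest monomials in $R$, so they are linearly independent. Since $\operatorname{adj}(H)H=\det(H)I$, we obtain

$$n_1s^{d-1}\ge ch\prod_{l=2}^d(s-\alpha_l).$$

Now let $s\to\infty$. ∎

**Proof of Theorem 2.** (a) Take $h=r$ in Lemma 2. The matrix $H$ is block anti-triangular with antidiagonal blocks $G_r(z')$. The coefficient of $(z_2\cdots z_d)^{cr}$ in $\det G_r$ is $\det K[\boldsymbol r]\ne0$. Hence $n_1\ge cr$. The other directions follow by symmetry.

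(b) Fix the state dimensions and the periods. The kernel is the response to impulses at the origin, so it is a polynomial function of the $P(n+c)^2$ entries of the model. If $P(n+c)^2<c^2k^d$, the image of this function has measure zero. There are only countably many choices of dimensions and periods. ∎

## 5. Extensions and an example

### 5.1 A bounded number of phases

Theorem 2(b) is sharp over almost the whole range $P\le k^{d-2}$ in which it is at least of order $ck$.

**Theorem 3.** *In the setting of Theorem 2, let $d\ge3$ and $1\le P\le\max\{1,(k/\log_2^2k)^{d-2}\}$. For almost every kernel, the least order with at most $P$ phases is $\Theta\big(c\sqrt{k^d/P}\big)$. The upper bound holds for every kernel.*

*Proof.* The lower bound follows from Theorem 2(b), since $k^d/P\ge4$.

Let $b=2^L$ be the largest power of two with $b^{d-2}\le P$, and put $g=\lceil\sqrt{k/b}\,\rceil$. Then $b\le k$, $L\le\sqrt{k/b}$ and $g\le2\sqrt{k/b}$.

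Each lag $t<2b-2$ lies in some $I_{2^\ell}$ with $\ell<L$. Each other lag $t<k$ can be written as $t'+ba+bga'$, with $t'\in I_b$ and $0\le a,a'<g$. In the latter case,

$$S^t=(S^{bga'}V_b)\,\Lambda_{b,t'}\,(W_bS^{ba}).$$

Stack the operators $W_{2^\ell}$ and $W_bS^{ba}$ into a column $W$. Arrange the $V_{2^\ell}$ and $S^{bga'}V_b$ into a row $V$. Both are $b$-periodic with memory at most $8k$. For all $0\le t<k$, we now have $S^t=V\Lambda_tW$, where $\Lambda_t$ is memoryless, $b$-periodic and acts on

$$w=3(L+g)\le9\sqrt{k/b}$$

channels.

Apply this factorization in directions $3,\dots,d$, as in (4). On each plane with $i_3,\dots,i_d$ fixed, what remains is a 2-D convolution with $cw^{d-2}$ channels. By (F2), (F4) and $w\ge3$, the total order is at most

$$16ck\sum_{j=0}^{d-3}w^j+2ck\,w^{d-2}\le10\,ck\,w^{d-2}.$$

The model has $b^{d-2}\le P$ phases. Since $(2b)^{d-2}>P$, its order is $O\big(c\sqrt{k^d/P}\big)$. ∎

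**Example 1 (3-D convolution with shifted output).** The constant $\gamma_d$ is large, but the construction simplifies if the output may be displaced. Let $d=3$, let $k$ be even, and delay the output by $k-2$ sites in direction 3. All lags in that direction then lie in $I_{k/2}$, so a single term (4) suffices. It has $k/2$ phases and

$$(3k-5)c+3\cdot2c(k-1)=(9k-11)c$$

states. The count in the proof of Theorem 2(b) also applies to the delayed layer. It shows that constant models generically need at least $(k^{3/2}-1)c$ states, which is more for every even $k\ge80$.

### 5.2 Unequal channel sizes and kernel widths

Let $T$ be the operator (1), and let $\Omega=\boldsymbol r+[0,s)^d$. Write $T_{\Omega,\Omega^c}$ for the block of $T$ from inputs outside $\Omega$ to outputs inside, and $T_{\Omega^c,\Omega}$ for the opposite block. Define the *cut rank*

$$\rho(K)=\sup_{s\ge1}\ s^{1-d}\max\{\operatorname{rank}T_{\Omega,\Omega^c},\ \operatorname{rank}T_{\Omega^c,\Omega}\}.$$

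By (F3), every realization (2) satisfies

$$n\ge\rho(K). \tag{5}$$

**Theorem 4.** *Let $r_1\ge\dots\ge r_d\ge1$. Let $m$ be the smaller and $c$ the larger channel size, and put*

$$p=\min\{c,\ mr_1\cdots r_d\},\qquad \sigma=\max_{1\le l\le d}\Big(\frac{m\,r_1\cdots r_l}{p}\Big)^{1/l}.$$

*Every kernel has a periodic realization with $n\le2^d(\gamma_d+2)\,p\sigma$. For almost every kernel, every realization (2) has $n\ge p\sigma/4$.*

If all $r_j=r$ and $c\le mr^d$, the generic minimal order is therefore $\Theta(r\,m^{1/d}c^{1-1/d})$.

*Proof.* Note that $m\le p$ and $1\le\sigma\le r_1$. Let $A_s=\{\boldsymbol a\in\mathbb N_0^d: s\boldsymbol a\le\boldsymbol r\}$, so that $|A_s|=\prod_j(1+\lfloor r_j/s\rfloor)$.

*Upper bound.* Suppose $c_{\rm in}=m$. Generate the signals $u[\boldsymbol i-s\boldsymbol a]$, $\boldsymbol a\in A_s$, along a tree rooted at $0$ whose edges are delays $S_j^s$. This needs fewer than $ms|A_s|$ states. The output is a convolution of these $m|A_s|$ channels with lags in $[0,s)^d$. If instead $c_{\rm out}=m$, perform the short convolution first. Then delay and add its $|A_s|$ partial outputs along the reversed tree, at the same cost.

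If $p<c$, take $s=1$. The short convolution is memoryless, and $m|A_1|\le2^dp$.

If $p=c$, take $s=\lceil\sigma\rceil$. Each of the $2^d$ terms in the expansion of $\prod_j(1+r_j/\sigma)$ is at most $p/m$, so $m|A_s|\le2^dp$. Theorem 1(a), together with $s\le2\sigma$ and $s-1\le\sigma$, gives the bound.

*Lower bound.* Take $s=\lfloor\sigma\rfloor\ge\sigma/2$. Then $|A_s|\ge2$ because $s\le r_1$, and $|A_s|\ge p/m$ by the definition of $\sigma$. Hence $m(|A_s|-1)\ge p/2$.

We can therefore choose $\lceil p/2\rceil$ distinct pairs $(\nu,\boldsymbol a)$, where $\nu$ is one of the $m$ channels on the narrow side and $\boldsymbol a\in A_s\setminus\{0\}$. For each pair, connect channel $\nu$ through the delay $s\boldsymbol a$ with a separate channel on the wide side. Distinct translates of $\Omega$ by $s\mathbb Z^d$ are disjoint, so for this kernel one of the two cut blocks has rank $\lceil p/2\rceil s^d$.

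A minor of that size is thus a nonzero polynomial in the kernel entries. It follows that $\rho(K)\ge ps/2\ge p\sigma/4$ for almost every $K$, and (5) applies. ∎

### 5.3 Recursive filters

Theorem 1 introduces no output delay, so it can be used inside a feedback loop.

**Lemma 3.** *Let $N$ and $Q$ be polynomial matrices of degree at most $r$ in each variable, with $N$ of size $c_{\rm out}\times c_{\rm in}$ and $Q(0)$ invertible. Then $Q^{-1}N$ and $NQ^{-1}$, whenever defined, have periodic realizations of order at most $\gamma_d(c_{\rm in}+c_{\rm out})r$.*

*Proof.* The case $r=0$ is trivial. Otherwise, normalize to $Q(0)=I$. The two systems are

$$y=Nu+(I-Q)y,\qquad\text{and}\qquad v=u+(I-Q)v,\quad y=Nv.$$

Apply Theorem 1(a) to the block row, respectively the block column, formed by $N$ and $I-Q$.

In any model (2), the state at $\boldsymbol i$ is independent of $u[\boldsymbol i]$. The feedthrough matrix of a realization therefore equals the constant kernel coefficient at every site. Since $I-Q(0)=0$, closing the loop creates no algebraic loop. The result is a model (2) with the same states and periods. ∎

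This gives an N-D version of Kronecker's theorem, up to a constant and without a genericity assumption.

**Corollary 1.** *Let $G=f/q$, where $f$ and $q$ are coprime real polynomials and $q(0)\ne0$. Put $\delta_j=\max\{\deg_{z_j}f,\deg_{z_j}q\}$. Every realization (2) of $G$ has $n\ge\delta_1+\dots+\delta_d$, and some periodic realization has $n\le2\gamma_d\max_j\delta_j$.*

*Proof.* The upper bound is Lemma 3. By Gauss's lemma, $f$ and $q$ remain coprime in $\mathbb R(z')[z_1]$. By Kronecker's 1-D theorem over the field $\mathbb R(z')$, the $\delta_1\times\delta_1$ Hankel matrix of $G$ is nonsingular. Lemma 2 gives $n_1\ge\delta_1$, and the other directions follow by symmetry. ∎

### 5.4 Individual multichannel kernels

Structured kernels can need far fewer states than generic ones. The bound (5) captures this saving if an arbitrarily small perturbation is allowed. For $\lambda\in\mathbb R^d$, let $K_\lambda$ be the kernel with transfer matrix $G(z+\lambda)$. It has the same size as $K$ and tends to $K$ as $\lambda\to0$.

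**Theorem 5.** *Let $K$ be any kernel. For every $\lambda$, each realization (2) of $K_\lambda$ has $n\ge\rho(K)$. For all $\lambda$ outside the zero set of a nonzero polynomial, $K_\lambda$ has a periodic realization with*

$$n\le4\gamma_d\,\rho(K)\log_2(2c_{\rm in}c_{\rm out}).$$

*Proof.* Let $\mathcal P_s$ be the space of polynomials of degree less than $s$ in each variable. For a $p\times m$ polynomial matrix $H$, put

$$E_s(H)=\{v\in\mathcal P_s^m: Hv\in\mathcal P_s^p\}.$$

Identifying signals on $\Omega$ with polynomial vectors gives

$$\operatorname{rank}T_{\Omega^c,\Omega}=c_{\rm in}s^d-\dim E_s(G).$$

Transposing and reflecting the cube gives the corresponding formula for $T_{\Omega,\Omega^c}$ in terms of $G^\top$. Since $\mathcal P_s$ is invariant under $z\mapsto z+\lambda$, we have $\rho(K_\lambda)=\rho(K)=:\rho$. The lower bound now follows from (5).

For the upper bound, let $H$ be a nonempty $p\times m$ submatrix of $G$. Its cut rank is at most $\rho$. Suppose first that $m\ge p$, and put $s=\lfloor2\rho/m\rfloor+1$. Then

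$$\dim E_s(H)\ge ms^d-\rho s^{d-1}\ge ms^d/2.$$

Let $\kappa$ be the dimension of the span of $E_s(H)$ over $\mathbb R(z)$. Projection onto some $\kappa$ coordinates is injective on this span, so $\dim E_s(H)\le\kappa s^d$. Hence $\kappa\ge m/2$.

Take $\kappa$ elements of $E_s(H)$ that are independent over $\mathbb R(z)$, and use them as the columns of a matrix. After permuting the inputs, this matrix has an upper square block $Q_1$ with $\det Q_1\not\equiv0$, and a lower block $Q_2$. Partition $H=[H_1\ \ H_2]$ accordingly and put $N=H_1Q_1+H_2Q_2$. All entries of $Q_1$, $Q_2$ and $N$ lie in $\mathcal P_s$, and

$$Hu=NQ_1^{-1}u_1+H_2\,(u_2-Q_2Q_1^{-1}u_1). \tag{6}$$

Substitute $z+\lambda$ for $z$, and assume $\det Q_1(\lambda)\ne0$. The filter $\begin{bmatrix}N\\Q_2\end{bmatrix}Q_1^{-1}$ has $m+p$ input and output channels in total. By Lemma 3, it needs at most

$$\gamma_d(m+p)(s-1)\le4\gamma_d\rho$$

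states. By (6), it remains to realize one copy of $H_2$, which has at most half as many entries as $H$.

If $p>m$, apply the same argument to $H^\top$. The outputs of $H$ then split into $y_1$ and $y_2$, with

$$y_1=Q_1^{-\top}(N^\top u-Q_2^\top y_2).$$

This again needs at most $4\gamma_d\rho$ states, and $y_2$ is produced by at most half the rows of $H$.

Starting from $G$, the submatrix is empty after at most $\log_2(2c_{\rm in}c_{\rm out})$ steps. The product of the determinants $\det Q_1$ from all steps is the required polynomial. ∎

The exceptional set may contain $\lambda=0$, so we do not obtain this upper bound for every unperturbed kernel. Internal stability of the recursive realizations in Sections 5.3 and 5.4 is not asserted.

## 6. Conclusion

For generic layers with $c$ input and output channels and width $k$ in a fixed dimension $d\ge3$, the superlinear growth of the Roesser order comes from requiring constant matrices. Periodic matrices reduce it from $\Theta(ck^{d/2})$ to $\Theta(ck)$, and arbitrary site dependence gains at most a further constant factor.

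The saving is asymptotic, and it concerns the data passed between neighboring sites. By Theorem 2(b), the total number of model coefficients generically remains at least $c^2k^d$. A periodic LMI analysis would accordingly have smaller blocks, but one block per phase. We have not addressed numerical conditioning.

Three questions remain open:

- What is the best constant in Theorem 1(a)?
- What is the precise order between the range of Theorem 3 and $P=r^d$? Our bounds there differ by a power of $\log k$.
- Does Theorem 5 hold at $\lambda=0$?
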